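\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of the Error Bounds for Partial Gradient\\
Optimal Thresholding Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial gradient optimal thresholding algorithms solve least-squares problems
over $k$-sparse vectors using only the $q$ largest entries of each gradient.
Meng, Zhao and Ko\v{c}vara proved error bounds for three such algorithms, PGOT,
PGROT and PGROTP, when $q\ge 2k$. Their restricted isometry conditions become
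more demanding as $q$ grows. We give a short, self-contained proof of all three
bounds. It estimates the residual in place of the distance to the solution, and
it treats both the truncation of the gradient and the rounding of the relaxed
solution by one elementary exchange of indices. The resulting constants are
smaller and do not depend on $q$: it suffices that $\delta_{3k}\le 1/3$ for PGOT
and that $\delta_{3k}\le 1/5$ for PGROT and PGROTP.

\medskip\noindent
\textbf{Keywords:} Sparse optimization $\cdot$ Optimal $k$-thresholding $\cdot$
Partial gradient $\cdot$ Restricted isometry property $\cdot$ Error bound
\end{abstract}

\section{Introduction}

The sparsity-constrained least-squares problem
\begin{equation}\label{problem}
  \min_{x\in\R^n}\Bigl\{\tfrac12\|y-Ax\|_2^2:\ \|x\|_0\le k\Bigr\}
\end{equation}
is a basic model of compressed sensing \cite{FR}. Here $A\in\R^{m\times n}$ and
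$y\in\R^m$ are given, and $\|x\|_0$ is the number of nonzero entries of $x$.
Common approaches to it are convex relaxation \cite{CT}, greedy pursuit
\cite{NT} and iterative thresholding \cite{BD,F}.

A thresholding method takes a gradient step and then selects $k$ entries of the
result. Hard thresholding selects them by magnitude. The optimal
$k$-thresholding of Zhao \cite{Z,ZL} selects those that fit $y$ best, either
exactly or through a convex relaxation. Meng, Zhao and Ko\v{c}vara \cite{MZK}
combined this selection with a gradient truncated to its $q$ largest entries.
Their main result is that, for $q\ge 2k$ and under a restricted isometry
condition, the error of the resulting algorithm PGOT decreases linearly down to
the noise level \cite[Theorem 1]{MZK}. They prove the same for its relaxed
versions PGROT and PGROTP \cite[Theorems 3 and 4]{MZK}.

Their proof bounds the full Euclidean error of the partial gradient step. To do
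so it quotes a hard thresholding inequality with constant $(\sqrt5+1)/2$ from
\cite{ZL2}, and it cuts the retained indices into $\lceil q/k\rceil$ blocks. The
relaxed algorithms need two more quoted results: an estimate from \cite{Z} that
rests on sorting the relaxed weights into blocks, and an error bound for
least-squares projection. Later analyses use similar tools. Xu and Zhang
\cite{XZ} use the sorted blocks for full gradients, and Meng and Zhao \cite{MZ}
apply all three quoted results to compressed Newton directions. The closest
later work we know is that of Sun, Zhao, Zhou and Huang
\cite[Corollary 3.9]{SZZH}, who treat PGROTP with $q=k$. Their argument also
uses thresholding and projection lemmas. In addition it needs the gradient to
vanish on the support of the iterate, which is not so for PGOT or PGROT.

We prove the three theorems of \cite{MZK}, with better constants, using neither
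block decomposition and none of the three quoted results. We need a single fact
about hard thresholding: after a permutation, the discarded entries are
dominated by the error of any other equally sparse approximation
(Lemma~\ref{exchange}). We apply it twice.
\begin{itemize}
\item Applied to the gradient, it shows that truncation at most doubles the
error, provided that the error is measured on only $k$ coordinates at a time.
Optimal thresholding requires no more than this, so $q$ drops out.
\item Applied to the relaxed solution, it shows that rounding changes the
\emph{residual} by little (Lemma~\ref{rounding}). The pursuit step cannot
increase the residual, so it needs no analysis of its own.
\end{itemize}

Several ingredients are known, although we prove everything we use.
Lemma~\ref{exchange} is the diagonal case of the singular value inequality
behind Mirsky's approximation theorem \cite{M}. The exchange of indices in its
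proof is familiar from \cite{F} and is applied to a partial gradient in
\cite{SZZH}. Obtaining a factor $2$ from best approximation goes back at least
to \cite{BD}; see also \cite[Lemma A.1]{CM}. Testing the optimal weights against
the true support, as in \eqref{step2} and \eqref{step3} below, is Zhao's
argument \cite{Z}, and he also noted that the relaxed feasible set has binary
vertices. Zhao and Luo \cite{ZL} handle the pursuit step through the residual in
the unrelaxed case. Convex combinations of sparse vectors were used in place of
blocks for $\ell_1$-minimization in \cite{CZ,XX}. Our contribution is the two
applications listed above and the unified proof that they give.

Section~2 recalls the algorithms. Section~3 proves the error bounds and deduces
the statements of \cite{MZK}. Section~4 concludes.

\subsection{Notations}

A vector with at most $s$ nonzero entries is \emph{$s$-sparse}, and $\supp(z)$
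is the set of indices where $z$ is nonzero. For an index set $J$, the vector
$z_J$ equals $z$ on $J$ and zero elsewhere, and $A_J$ is the submatrix of $A$
with columns in $J$. We write $\mathbf e$ for the all-ones vector and $\otimes$
for the entrywise product. Hard thresholding is $\cH_s(z)=z_\Omega$, where
$\Omega$ indexes $s$ entries of $z$ of largest magnitude, ties being broken
arbitrarily. Finally,
\[
  \|z\|_{(k)}:=\max_{|J|\le k}\|z_J\|_2 .
\]
This is a norm. It is invariant under permutations of the entries and
nondecreasing in their magnitudes.

\section{Algorithms}

Let $1\le k\le q\le n$ and
$\cP=\{w\in\R^n:\ \mathbf e^Tw=k,\ 0\le w\le\mathbf e\}$. From a $k$-sparse
iterate $x^p$, each algorithm of \cite{MZK} computes
\[
  u^p=x^p+\cH_q\bigl(A^T(y-Ax^p)\bigr),\qquad
  w^p\in\arg\min_{w\in\mathcal F}\|y-A(w\otimes u^p)\|_2,\qquad
  v^p=w^p\otimes u^p .
\]
The feasible set $\mathcal F$ and the next iterate are as follows.
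\begin{description}
\item[PGOT] (optimal thresholding): $\mathcal F=\cP\cap\{0,1\}^n$ and
$x^{p+1}=v^p$.
\item[PGROT] (relaxed version): $\mathcal F=\cP$ and $x^{p+1}=\cH_k(v^p)$.
\item[PGROTP] (relaxed version with pursuit): $\mathcal F=\cP$, and $x^{p+1}$
minimizes $\|y-Az\|_2$ subject to $\supp(z)\subseteq\supp(\cH_k(v^p))$.
\end{description}
In every case $x^{p+1}$ is $k$-sparse. The starting point in \cite{MZK} is
$x^0=0$. Our two theorems allow any $k$-sparse $x^0$ and any choice of
minimizers.

\section{Error Bound and Convergence Analysis}

The assumptions on $A$ are expressed through the following constants.

\begin{definition}[\cite{CT}]
The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$
such that $\bigl|\|Az\|_2^2-\|z\|_2^2\bigr|\le\delta\|z\|_2^2$ for every
$s$-sparse $z$.
\end{definition}

Clearly $\delta_k\le\delta_{2k}\le\delta_{3k}$. We use one standard consequence
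of the definition; see \cite{F,FR}.

\begin{lemma}\label{rip}
Let $h\in\R^n$ and $\eta\in\R^m$. If $|J|\le s$ and $|J\cup\supp(h)|\le t$, then
\[
  \bigl\|\bigl((A^TA-I)h+A^T\eta\bigr)_J\bigr\|_2
  \le\delta_t\|h\|_2+\sqrt{1+\delta_s}\,\|\eta\|_2 .
\]
\end{lemma}

\begin{proof}
For $U=J\cup\supp(h)$, the symmetric matrix $A_U^TA_U-I$ has its eigenvalues in
$[-\delta_t,\delta_t]$. Also $\|A_J^T\|_2=\|A_J\|_2\le\sqrt{1+\delta_s}$. Now
use the triangle inequality.
\end{proof}

To state the results, put, for $c>0$,
\[
  \rho(c)=c\,\delta_{3k}\sqrt{\frac{1+\delta_k}{1-\delta_{2k}}},\qquad
  \tau(c)=\frac{c(1+\delta_k)+2}{\sqrt{1-\delta_{2k}}} .
\]
Let $\gamma(c)$ be the point of $(0,1)$ at which the increasing function
$\delta\mapsto c\,\delta\sqrt{(1+\delta)/(1-\delta)}$ equals $1$. Equivalently,
it is the root in $(0,1)$ of
\begin{equation}\label{cubic}
  c^2\gamma^3+c^2\gamma^2+\gamma-1=0 .
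\end{equation}
Then $\gamma(c)$ decreases with $c$, and $\delta_{3k}<\gamma(c)$ implies
$\rho(c)<1$.

\subsection{Main result for PGOT}

The next lemma is all that we need to know about hard thresholding.

\begin{lemma}\label{exchange}
Let $z\in\R^n$ and let $h$ be $s$-sparse, where $s\le n$. There is a permutation
$\pi$ of $\{1,\dots,n\}$ such that
\[
  |(z-\cH_s(z))_i|\le|(z-h)_{\pi(i)}|\qquad\text{for all } i .
\]
In particular, $\|z-\cH_s(z)\|_{(k)}\le\|z-h\|_{(k)}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the $s$ indices kept by $\cH_s$, and take
$\Lambda\supseteq\supp(h)$ with $|\Lambda|=s$. Let $\pi$ exchange
$\Lambda\setminus\Omega$ with $\Omega\setminus\Lambda$ and fix all other
indices. For $i\in\Omega$ the left-hand side is zero. For $i\notin\Omega$, the
index $\pi(i)$ lies outside $\Lambda$, and it either equals $i$ or belongs to
$\Omega$. Hence $|z_i|\le|z_{\pi(i)}|=|(z-h)_{\pi(i)}|$.
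\end{proof}

\begin{theorem}\label{thm1}
Let $x^*$ be any $k$-sparse vector, let $\eta=y-Ax^*$, and let $q\ge2k$. If
$\delta_{3k}<\gamma(2)\approx0.3478$, then the iterates of PGOT satisfy
\begin{equation}\label{bound}
  \|x^p-x^*\|_2\le\rho(c)^p\,\|x^0-x^*\|_2+\frac{\tau(c)}{1-\rho(c)}\,\|\eta\|_2
  \qquad(p\ge0)
\end{equation}
with $c=2$. In particular, $x^p\to x^*$ when $\eta=0$.
\end{theorem}

\begin{proof}
Put
\[
  h=x^*-x^p,\qquad g=A^T(y-Ax^p),\qquad
  \varepsilon=\delta_{3k}\|h\|_2+\sqrt{1+\delta_k}\,\|\eta\|_2 .
\]
The vector $h$ is $2k$-sparse and $g-h=(A^TA-I)h+A^T\eta$, so
$\|g-h\|_{(k)}\le\varepsilon$ by Lemma~\ref{rip}. Since $u^p-x^*=\cH_q(g)-h$ and
$h$ is $q$-sparse, Lemma~\ref{exchange} gives
\begin{equation}\label{step1}
  \|u^p-x^*\|_{(k)}\le\|\cH_q(g)-g\|_{(k)}+\|g-h\|_{(k)}\le2\varepsilon .
\end{equation}
Take $S\supseteq\supp(x^*)$ with $|S|=k$. The indicator vector of $S$ belongs to
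$\mathcal F$, so the optimality of $w^p$ and \eqref{step1} give
\begin{equation}\label{step2}
  \|y-Av^p\|_2\le\|y-Au^p_S\|_2=\|\eta-A(u^p-x^*)_S\|_2
  \le\|\eta\|_2+2\sqrt{1+\delta_k}\,\varepsilon .
\end{equation}
Finally, $x^{p+1}-x^*$ is $2k$-sparse, so
\begin{equation}\label{step3}
  \sqrt{1-\delta_{2k}}\,\|x^{p+1}-x^*\|_2\le\|A(x^{p+1}-x^*)\|_2
  \le\|y-Ax^{p+1}\|_2+\|\eta\|_2 .
\end{equation}
For PGOT we have $x^{p+1}=v^p$, and \eqref{step2} and \eqref{step3} combine to
\[
  \|x^{p+1}-x^*\|_2\le\rho(2)\|x^p-x^*\|_2+\tau(2)\|\eta\|_2 .
\]
As $\rho(2)<1$, iterating this inequality proves \eqref{bound}.
\end{proof}

The original statement follows by enlarging the constants. From now on
$\varphi=(\sqrt5+1)/2$.

\begin{corollary}[{\cite[Theorem 1]{MZK}}]\label{cor1}
Let $x^*$ solve \eqref{problem}, let $\eta=y-Ax^*$ and $q\ge2k$, and put
$a=\varphi(\lceil q/k\rceil+1)$. If $\delta_{3k}<\gamma(a)$, then the iterates
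of PGOT satisfy
\begin{equation}\label{old}
  \|x^{p+1}-x^*\|_2\le\tilde\rho^{\,p}\,\|x^0-x^*\|_2
  +\frac{\tilde\tau}{1-\tilde\rho}\,\|\eta\|_2
\end{equation}
with $\tilde\rho=\rho(a)<1$ and
$\tilde\tau=\bigl(a(1+\delta_{2k})+2\bigr)/\sqrt{1-\delta_{2k}}$.
\end{corollary}

\begin{proof}
Since $a>2$, we have $\gamma(a)<\gamma(2)$, $\rho(2)\le\tilde\rho<1$ and
$\tau(2)\le\tilde\tau$. Apply Theorem~\ref{thm1}.
\end{proof}

The number $\gamma(a)$ is the threshold $\alpha^*$ of \cite{MZK}, whose cubic is
\eqref{cubic} with $c=a$, divided by $\varphi^2$.

\subsubsection{Application to sparse signal recovery}

Neither proof uses that $x^*$ solves \eqref{problem}. Both bounds therefore hold
for any $k$-sparse signal $x^*$ observed as $y=Ax^*+\eta$, which is the setting
of \cite[Theorem 2]{MZK}. The alternative hypothesis offered there, and in
\cite[Corollary 1]{MZK}, amounts to
$a\,\delta_{3k}(1+\delta_{3k})<1-\delta_{3k}$. It implies
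$\delta_{3k}<\gamma(a)$, so it is covered as well.

\subsection{Main results for PGROT and PGROTP}

Inequalities \eqref{step1}--\eqref{step3} hold, with the same proofs, for all
three algorithms. It remains to see how much the residual changes when $v^p$ is
rounded to $\cH_k(v^p)$.

\begin{lemma}\label{rounding}
Let $u\in\R^n$, $w\in\cP$ and $v=w\otimes u$. For every $k$-sparse vector $z$,
\[
  \|A(v-\cH_k(v))\|_2\le\sqrt{1+\delta_k}\,\|u-z\|_{(k)} .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{exchange} to $v$ and the $k$-sparse vector $w\otimes z$. It
gives a permutation $\pi$ with
$|(v-\cH_k(v))_i|\le w_{\pi(i)}\,|(u-z)_{\pi(i)}|$ for all $i$. We can therefore
write
\[
  v-\cH_k(v)=w'\otimes d,\qquad\text{where } w'_i=w_{\pi(i)}
  \text{ and } |d_i|\le|(u-z)_{\pi(i)}| .
\]
Thus $w'\in\cP$ and $\|d\|_{(k)}\le\|u-z\|_{(k)}$. The convex function
$\omega\mapsto\|A(\omega\otimes d)\|_2$ attains its maximum over $\cP$ at a
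vertex. Every vertex is binary, because a point of $\cP$ with one fractional
entry has a second one, and mass can be shifted between the two in either
direction. Hence
\[
  \|A(w'\otimes d)\|_2\le\max_{|J|=k}\|Ad_J\|_2
  \le\sqrt{1+\delta_k}\,\|d\|_{(k)} .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm2}
Let $x^*$ be any $k$-sparse vector, let $\eta=y-Ax^*$, and let $q\ge2k$. If
$\delta_{3k}<\gamma(4)\approx0.2034$, then the iterates of PGROT and of PGROTP
satisfy \eqref{bound} with $c=4$. In particular, they converge to $x^*$ when
$\eta=0$.
\end{theorem}

\begin{proof}
The vector $\cH_k(v^p)$ is the next iterate of PGROT, and it is feasible for the
pursuit step of PGROTP. So for both algorithms
\[
  \|y-Ax^{p+1}\|_2\le\|y-A\cH_k(v^p)\|_2
  \le\|y-Av^p\|_2+\|A(v^p-\cH_k(v^p))\|_2
  \le\|\eta\|_2+4\sqrt{1+\delta_k}\,\varepsilon ,
\]
by \eqref{step2}, Lemma~\ref{rounding} with $z=x^*$, and \eqref{step1}. Now
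\eqref{step3} gives
$\|x^{p+1}-x^*\|_2\le\rho(4)\|x^p-x^*\|_2+\tau(4)\|\eta\|_2$, and we iterate as
before.
\end{proof}

Again the original statements follow by comparing constants.

\begin{corollary}[{\cite[Theorems 3 and 4]{MZK}}]\label{cor2}
Let $x^*$, $\eta$ and $q$ be as in Corollary~\ref{cor1}, and put
\[
  b=3\varphi^2(\lceil q/k\rceil+1),\qquad
  \bar\tau=\frac{b(1+\delta_k)+2\varphi}{\sqrt{1-\delta_{2k}}} .
\]
\begin{itemize}
\item[(i)] If $\delta_{3k}<\gamma(b)$, then PGROT satisfies \eqref{old} with
$\tilde\rho=\rho(b)<1$ and $\tilde\tau=\bar\tau$.
\item[(ii)] If $\delta_{3k}<1/(b+1)$, then PGROTP satisfies \eqref{old} with
\[
  \tilde\rho=\frac{b\,\delta_{3k}}{1-\delta_{3k}}<1,\qquad
  \tilde\tau=\frac{\bar\tau}{\sqrt{1-\delta_{2k}^2}}
  +\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}} .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Since $b>4$, we have $\gamma(b)<\gamma(4)$ and $1/(b+1)<1/5<\gamma(4)$, so
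Theorem~\ref{thm2} applies. In both cases $\tau(4)\le\bar\tau\le\tilde\tau$ and
$\rho(4)\le\rho(b)\le\tilde\rho<1$. In (ii) this uses
$\sqrt{(1+\delta)/(1-\delta)}\le1/(1-\delta)$ at $\delta=\delta_{3k}$.
\end{proof}

The number $\gamma(b)$ is the threshold $\beta^*$ of \cite{MZK}, whose cubic is
\eqref{cubic} with $c=b$, divided by $\varphi^4$. Table~\ref{table} compares the
sufficient conditions.

\begin{table}[ht]
\centering
\caption{Thresholds on $\delta_{3k}$ that guarantee the error bound}
\label{table}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
Source & Range of $q$ & PGOT & PGROT & PGROTP\\ \hline
\cite[Table 1]{MZK} & $q=2k$ & 0.1729 & 0.0407 & 0.0407\\
 & $2k<q\le3k$ & 0.1348 & 0.0308 & 0.0308\\
 & $3k<q\le4k$ & 0.1106 & 0.0248 & 0.0248\\ \hline
Theorems \ref{thm1} and \ref{thm2} & $2k\le q\le n$ & 0.3478 & 0.2034 & 0.2034\\
\hline
\end{tabular}
\end{table}

We end with two by-products, neither of which is needed above.

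\begin{remark}
For $q=n$ the first term on the right of \eqref{step1} vanishes, so
Theorem~\ref{thm2} holds with $2$ in place of $4$. The full-gradient algorithms
ROT and ROTP thus satisfy the error bound whenever
$\delta_{3k}<\gamma(2)\approx0.3478$. The threshold in \cite{Z} is $1/5$.
\end{remark}

\begin{remark}
For PGROTP with $x^0=0$, the same lemmas cover every $q\ge k$. As in
\cite{SZZH}, we use that $g$ vanishes on $\supp(x^p)$, by the normal equations
of the pursuit step. Put $r=g-h$. For $i\notin S$ we then have
$|r_i|=|g_i|+|x^p_i|$, which bounds both $|g_i|$ and $|u^p_i|$. Let $J$ maximize
$\|r_J\|_2$ among the sets of size at most $k$ that are disjoint from $S$.
Lemma~\ref{exchange}, applied to $g$ and $g_S$, and Lemma~\ref{rounding}, with
$z=u^p_S$, give
\[
  \|(u^p-x^*)_S\|_2\le\|r_S\|_2+\|r_J\|_2,\qquad
  \|A(v^p-\cH_k(v^p))\|_2\le\sqrt{1+\delta_k}\,\|r_J\|_2 .
\]
Since $|S\cup J\cup\supp(h)|\le3k$, the Cauchy--Schwarz inequality and
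Lemma~\ref{rip} give
\[
  \|r_S\|_2+2\|r_J\|_2\le\sqrt5\,\|r_{S\cup J}\|_2
  \le\sqrt5\,\bigl(\delta_{3k}\|h\|_2+\sqrt{1+\delta_{2k}}\,\|\eta\|_2\bigr).
\]
With these estimates in place of \eqref{step1}, the proof of Theorem~\ref{thm2}
yields
\[
  \|x^{p+1}-x^*\|_2\le\rho(\sqrt5)\,\|x^p-x^*\|_2
  +\frac{\sqrt5\,(1+\delta_{2k})+2}{\sqrt{1-\delta_{2k}}}\,\|\eta\|_2 .
\]
So $\delta_{3k}<\gamma(\sqrt5)\approx0.3207$ suffices for all $q\ge k$. The
threshold obtained for $q=k$ in \cite[Corollary 3.9]{SZZH} is approximately
$0.272$.
\end{remark}

\section{Conclusions}

The error bound for PGOT follows from the three inequalities
\eqref{step1}--\eqref{step3}, and one rounding lemma extends it to PGROT and
PGROTP together. The argument recovers the theorems of \cite{MZK} in full, under
weaker assumptions and with constants independent of $q$. We do not claim that
the thresholds obtained here are sharp.

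\begin{thebibliography}{99}

\bibitem{BD} Blumensath, T., Davies, M.: Iterative hard thresholding for
compressed sensing. Appl. Comput. Harmon. Anal. 27, 265--274 (2009)

\bibitem{CZ} Cai, T., Zhang, A.: Sparse representation of a polytope and
recovery of sparse signals and low-rank matrices. IEEE Trans. Inform. Theory
60(1), 122--132 (2014)

\bibitem{CT} Cand\`es, E., Tao, T.: Decoding by linear programming. IEEE Trans.
Inform. Theory 51(12), 4203--4215 (2005)

\bibitem{CM} Chen, J., Maleki, A.: Instance optimal sparse recovery from
nonlinear observations: a unified framework. arXiv:2609.02120 (2026)

\bibitem{F} Foucart, S.: Hard thresholding pursuit: an algorithm for compressive
sensing. SIAM J. Numer. Anal. 49(6), 2543--2563 (2011)

\bibitem{FR} Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive
Sensing. Birkh\"auser (2013)

\bibitem{MZ} Meng, N., Zhao, Y.-B.: Compressed Newton-direction-based
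thresholding methods for sparse optimization problems. arXiv:2510.04451 (2025)

\bibitem{MZK} Meng, N., Zhao, Y.-B., Ko\v{c}vara, M.: Partial gradient optimal
thresholding algorithms for a class of sparse optimization problems.
arXiv:2107.04319 (2021)

\bibitem{M} Mirsky, L.: Symmetric gauge functions and unitarily invariant norms.
Quart. J. Math. 11, 50--59 (1960)

\bibitem{NT} Needell, D., Tropp, J.: CoSaMP: iterative signal recovery from
incomplete and inaccurate samples. Appl. Comput. Harmon. Anal. 26, 301--321
(2009)

\bibitem{SZZH} Sun, Z.-F., Zhao, Y.-B., Zhou, J.-C., Huang, Z.-H.: Dynamic
thresholding algorithm with memory for linear inverse problems. arXiv:2411.08284
(2024)

\bibitem{XX} Xu, G., Xu, Z.: On the $\ell_1$-norm invariant convex $k$-sparse
decomposition of signals. arXiv:1305.6021 (2013)

\bibitem{XZ} Xu, J., Zhang, X.: Data-time tradeoffs for optimal $k$-thresholding
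algorithms in compressed sensing. arXiv:2110.06460 (2021)

\bibitem{Z} Zhao, Y.-B.: Optimal $k$-thresholding algorithms for sparse
optimization problems. SIAM J. Optim. 30(1), 31--55 (2020)

\bibitem{ZL} Zhao, Y.-B., Luo, Z.-Q.: Analysis of optimal thresholding
algorithms for compressed sensing. Signal Process. 187, 108148 (2021)

\bibitem{ZL2} Zhao, Y.-B., Luo, Z.-Q.: Improved RIP-based bounds for guaranteed
performance of two compressed sensing algorithms. arXiv:2007.01451 (2020)

\end{thebibliography}
\end{document}
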